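# Task routing is forced in near-optimal mixture-of-expert transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Experts in mixture-of-experts (MoE) transformers are often found to specialize by task. For a discrete model of language built from templates and dictionaries, Nandakumar et al. (2026) constructed task-specialized weights, leaving open *whether an objective without task labels has any reason to select them*. We prove that cross-entropy alone forces specialization. In our setting, tasks have power-law frequencies and share their subjects, and attention separates subject from template. A linear top-1 router chooses among $E$ experts, each of which reads a bounded number of bits from a learned subject embedding. On the tasks that it has room to store, every model with normalized excess loss at most $\epsilon$ satisfies

$$I(\text{task};\text{expert})\;\ge\;\min\Big\{\log E,\ \tfrac12\log\tfrac1{\epsilon+\rho}\Big\}-O(1),$$

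where $\rho$ is an explicit finite-size term. This is tight for $\rho\le\epsilon\le1$. For fixed $E$, loss minimizers with wide experts send almost all of these queries to one expert per task, across subjects and paraphrases. The main tool is a new rigidity theorem for linear routers, with constants independent of the number of experts.

## 1 Introduction

Sparse MoE layers let a transformer apply a different small part of its weights to each token (Shazeer et al., 2017; Fedus et al., 2022). If each task used a small, fixed set of experts, one could locate, prune and serve tasks separately. The evidence on whether this happens is mixed. Herbst et al. (2026) find fine-grained task experts in pretrained models, while Wang et al. (2026) argue that routing reflects the geometry of hidden states and need not reflect expertise. The underlying theoretical question is **when a good MoE language model has to route by task**.

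Nandakumar et al. (2026) study specialization in a discrete setting, where sentences are produced by filling templates with subject–object pairs. They construct a one-layer MoE transformer with one expert per task. A construction cannot exclude equally good models that ignore tasks. Indeed, their experiments give diffuse routing unless the router is supervised with task labels. Existing proofs that specialization emerges use a particular training algorithm on continuous data, typically with planted clusters or teacher experts. We instead prove a statement about **every near-optimal model, however it was trained**.

**Our contributions.** We identify a mechanism with two steps. First, an expert can relay only a limited number of facts about a given subject, so an efficient model must spread the frequent tasks of *each subject* evenly over the experts. Second, a linear router can balance all subjects at once only by largely ignoring the subject. No cluster structure is planted, since all facts are independent and uniformly random.

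- We prove that a linear router with average per-subject imbalance $\delta$ confines most of a typical task's queries to $O(1+\delta E)$ experts. No assumption is made on its weights.
- We prove that near-optimal cross-entropy forces task routing, including agreement between paraphrases. We determine, up to an additive constant, the least specialization compatible with a given excess loss. A variant covers ReLU experts with unrestricted real weights.
- We show that optimal loss is compatible with no specialization at all if subjects are not shared, if experts can memorize the tables, or if router scores are bilinear.

Section 2 discusses earlier work and Section 3 defines the data and the models. Section 4 states the results and Section 5 proves the two central theorems. The appendix contains the remaining proofs.

## 2 Related work

### 2.1 Theoretical models for mixture-of-expert transformers

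Chen et al. (2022) and Dikkala et al. (2023) show that routers learn planted clusters. Liao and Kyrillidis (2025) and Candocia et al. (2026) prove guarantees for training on data generated by a teacher mixture. These results follow specific algorithms on continuous inputs. Jelassi et al. (2025) show that an MoE transformer can memorize random data with a nearly optimal number of parameters, using a router that merely spreads the examples evenly. Memorization by itself therefore gives no reason to specialize. To our knowledge, no earlier result shows that low loss implies task routing in a discrete model of language.

### 2.2 Knowledge circuits

Nichani et al. (2025) analyze facts stored in attention and feedforward weights. Geva et al. (2023) observe that pretrained models attach many attributes to the subject's representation and later extract the requested one. Ravfogel et al. (2026) construct dense transformers in which embeddings hold the attributes and a small ReLU network selects among them, and they find this mechanism in trained models. We work in that regime, and our explicit constructions use the same ReLU gating idea. We also borrow two familiar ideas: bounding stored knowledge by counting bits (Allen-Zhu and Li, 2024), and spending limited capacity on the head of a power law (Michaud et al., 2023).

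### 2.3 Routing and optimal transport

Lewis et al. (2021) treat balanced routing as an assignment problem. Two results on such problems are closest to our router theorem.

Bansil and Kitagawa (2020) show that perturbing the masses of $E$ targets by $\delta$ changes an optimal transport map on mass $O(E\delta)$. This is sharper than our bound for one expert per task, but it is vacuous once $\delta$ exceeds $1/E$. We use their acyclicity argument, which is a form of cyclical monotonicity, and our tightness construction adapts their one-dimensional example.

Sturmfels and Zelevinsky (1993) show that, for generic costs, the optimal matchings of $n$ rows into subsets of $n+j$ columns use only $j+1$ columns per row (see Fink and Rincón, 2015, Theorem 2.4). That result requires unit capacities that are never exceeded. Our theorem allows any capacity and tolerates overflow, which is needed to analyze approximate minimizers.

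## 3 Preliminaries

Logarithms are in base 2, and $[n]=\{1,\dots,n\}$. Ties in an argmax go to the smallest index.

### 3.1 Data model for knowledge

We use the template model of Nandakumar et al. (2026), with shared subjects and a distribution over tasks.

**Definition 3.1 (Knowledge tasks).** There are $N$ subjects, $K$ tasks, and $V=2^b\ge2$ objects $\{0,\dots,V-1\}$. Task $k$ has a finite set of templates $T(k)$, equipped with an arbitrary distribution. Each template contains a subject wildcard $\star_1$ and is cut off just before its object wildcard $\star_2$. The sets $T(k)$ are disjoint. The *knowledge table* $X$ assigns an object $X_{s,k}$ to each subject $s$ and task $k$. Its entries are independent and uniform.

**Definition 3.2 (Queries).** A query $(s,\tau)$ is drawn by choosing $s$ uniformly, choosing $k$ independently with probability $\mu_k\propto k^{-\alpha}$, and drawing $\tau$ from $T(k)$. Here $\alpha>0$ is fixed. The answer to the query is $X_{s,k}$.

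**Example.** Let the subjects be people and the objects be cities. One task has the templates "$\star_1$ was born in" and "The birthplace of $\star_1$ is". A rarer task has the template "$\star_1$ was married in". Every person occurs in both tasks.

### 3.2 Transformer models

**Mixture-of-experts transformers.** The attention block of Nandakumar et al. (2026) has one head that depends only on the template and another that depends only on the subject. We take this separation as our assumption on attention. The input to the MoE layer at the last position is

$$x=u(s)+v(\tau),$$

where $u$ and $v$ are learned and the dimension is arbitrary. A *ReLU model* selects the expert $r=\arg\max_e (Gx)_e$ and outputs a softmax over the objects, with logits $W_U(x+\mathrm{FF}_r(x))$. Each $\mathrm{FF}_e$ has one hidden ReLU layer, with input matrix $W_e$.

The subject affects the output only through $Gu(s)$, $W_Uu(s)$ and the vectors $W_eu(s)$. Our lower bounds depend only on how many bits these vectors carry, so we use a more general definition.

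**Definition 3.3 (Models).** Fix integers $E\ge2$, $m\ge1$ and $B,P\ge0$. An *architecture* is a set $\Theta$ of at most $2^P$ weight settings, fixed before $X$ is drawn. A *model* $\mathcal M$ consists of some $\theta\in\Theta$ and, for each subject $s$,

- a shared message $z_0(s)$ of $B$ bits;
- a message $z_e(s)$ of $mb$ bits for each expert $e\in[E]$.

The setting $\theta$ specifies score vectors $a(z_0),w_\tau\in\mathbb R^E$ and arbitrary distributions $p_e(\cdot\mid\tau,z_0,z_e)$ over the objects. The model routes a query to

$$r(s,\tau)=\arg\max_e\,\big(a(z_0(s))+w_\tau\big)_e$$

and predicts with $p_r(\cdot\mid\tau,z_0(s),z_r(s))$. Both $\theta$ and the messages may depend on $X$ in any way.

Thus each expert can read $m$ objects' worth of information about a subject, and may then compute anything. We set

$$n=Em,\qquad \rho=\frac{B+1+P/N}{nb},$$

and assume $K\ge 2n$, so that there are more tasks than the model has room for. We call $1,\dots,n$ the *head tasks*. The number $\rho$ compares all other storage per subject with the amount that the experts read.

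For example, call a ReLU model with $m$ neurons per expert a *$b$-bit ReLU model* if the coordinates of $Gu(s)$, $W_Uu(s)$ and $W_eu(s)$ are $b$-bit integers. It satisfies Definition 3.3 with $B=(E+V)b$, where $P$ counts the bits in all weights other than the subject embeddings. Hence

$$\rho\le\frac1m+\frac{V+1}{Em}+\frac{P}{Nnb}. \tag{1}$$

Definition 3.3 also covers deep or gated experts, scaling of the output by the gate probability, and shared experts whose inputs are counted in $B$.

**Loss and specialization.** Let $L(\mathcal M)$ be the expected cross-entropy on the answer to a random query. Define

$$L^*=b\sum_{k>n}\mu_k,\qquad \Lambda=bn\mu_n,\qquad \epsilon(\mathcal M)=\frac{L(\mathcal M)-L^*}{\Lambda}.$$

Here $L^*$ is the loss of knowing the head tasks and guessing the others. The unit $\Lambda$ is, within a factor $2^\alpha$, the decrease in $L^*$ obtained by doubling $E$. For $\alpha>1$ we have $2^{-\alpha}\Lambda\le L^*\le\Lambda/(\alpha-1)$, so $\epsilon(\mathcal M)$ is the relative excess loss up to constants.

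A *head query* has a uniform subject, a uniform task $k\in[n]$ and a template drawn from $T(k)$. We measure specialization by the joint law of $k$ and $r=r(s,\tau)$ for a head query. The mutual information $I(k;r)$ is $0$ when routing is independent of the task. It is $\log E$ for perfect, balanced task routing.

## 4 Theoretical results

### 4.1 Preliminaries: rigidity of linear routers

A hash such as $(s+k)\bmod E$ balances the tasks of every subject, yet sends each task to all experts. Our first theorem shows that a linear router cannot do this even approximately.

**Theorem 4.1 (Rigidity of linear routers).** *Let $a_1,\dots,a_N,w_1,\dots,w_n\in\mathbb R^E$ be arbitrary, and let $f_s(k)=\arg\max_e(a_s+w_k)_e$. Let $s$ and $k$ be independent and uniform. Let $\delta$ be the total variation distance between the law of $f_s(k)$ given $s$ and the uniform law on $[E]$, averaged over $s$. Then the following hold.*

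- *For every integer $t\ge1$, there are sets $\mathcal C(k)$ of at most $t$ experts with*
$$\Pr[f_s(k)\notin\mathcal C(k)]\le4\sqrt{\delta E/t}.$$
- $I(k;f_s(k))\ge\min\{\log E,\log(1/\delta)\}-16$.

This already gives a way to impose specialization without assigning experts to tasks. Suppose that each task has one template, and let $\pi_s(e)$ be the fraction of subject $s$'s tasks sent to expert $e$. If the hard load-balancing loss $E\sum_e\pi_s(e)^2$ has average at most $1+\zeta$, then $\delta\le\sqrt\zeta/2$ by Cauchy–Schwarz. So balancing within subjects forces routing by task.

By symmetry, balancing within tasks forces routing by subject. This agrees with the observation that balancing on narrow batches suppresses domain specialization (Qiu et al., 2025).

### 4.2 Main results: cross-entropy forces task routing

We first note that the benchmark $L^*$ can be approached.

**Proposition 4.2 (Reference model).** *For every $\epsilon>0$ and every table, there is a $b$-bit ReLU model with $\epsilon(\mathcal M)\le\epsilon$. Its weights, apart from the subject embeddings, do not depend on $X$ or $N$.*

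Our main theorem says that every model with comparable loss is specialized. It involves no auxiliary objective.

**Theorem 4.3 (Task routing is forced).** *There is a constant $c$, depending only on $\alpha$, with the following property. Fix any architecture. With probability at least $1-2^{-N}$ over $X$, every model satisfies $\epsilon(\mathcal M)\ge-3\rho$, and for every $\epsilon\ge0$, every model with $\epsilon(\mathcal M)\le\epsilon$ satisfies the following on head queries.*

1. *The law of $r$ is within total variation distance $c\sqrt{\epsilon+\rho}$ of uniform.*
2. *For every integer $t\ge1$, there are sets $\mathcal C(k)$ of at most $t$ experts, depending on neither the subject nor the template, with*
$$\Pr[r\notin\mathcal C(k)]\le c\,(E/t)^{1/2}(\epsilon+\rho)^{1/4}.$$
3. *The mutual information satisfies*
$$I(k;r)\ge\min\Big\{\log E,\ \tfrac12\log\tfrac1{\epsilon+\rho}\Big\}-c.$$

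A typical head task therefore uses only $O(1+E\sqrt{\epsilon+\rho})$ experts, and essentially one when $\epsilon+\rho\ll E^{-2}$. The model size does not have to be matched to the number of tasks, because the long tail makes wasted capacity costly at every size.

**Corollary 4.4 (Minimizers).** *Fix $\alpha$, $E$ and $V$. Consider an architecture of $b$-bit ReLU models that contains the weights of Proposition 4.2 for $\epsilon=1/m$, and let $N\ge P$. With probability at least $1-2^{-N}$, every cross-entropy minimizer sends a fraction $1-O(m^{-1/4})$ of head queries to a single expert determined by the task. Each expert receives a fraction $1/E+O(m^{-1/2})$ of head queries.*

This follows from Theorem 4.3 with $t=1$, since a minimizer has $\epsilon(\mathcal M)\le1/m$ and (1) gives $\rho=O(1/m)$. The next theorem shows that part 3 of Theorem 4.3 is optimal, up to the additive constant, whenever $\rho\le\epsilon\le1$.

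**Theorem 4.5 (Tightness).** *Let $N\ge E$ and $B\ge\log E$. For every $\epsilon\in(0,1]$ and every table, there is a model with ReLU experts, whose setting $\theta$ does not depend on $X$, such that $\epsilon(\mathcal M)\le\epsilon$ and*
$$I(k;r)\le\min\{\log E,\tfrac12\log\tfrac1\epsilon\}+c',$$
*where $c'$ depends only on $\alpha$.*

For large vocabularies, the width of a ReLU expert limits what it can relay even at infinite precision. Define the *error rate* as the probability that the largest logit is not at the answer.

**Theorem 4.6 (Real weights).** *Fix $\alpha,E,m,K$, the templates, and $\gamma>0$. For $V\ge V_0$ and $N\ge N_0(V)$, the following holds with probability at least $1-2^{-N}$. Take any ReLU model with $m$ neurons per expert, with arbitrary real weights and embeddings in any dimension, such that $W_Uu(s)=0$ for all $s$. If its error rate is at most $\sum_{k>n}\mu_k+\epsilon n\mu_n$ with $\epsilon\ge0$, then parts 1–3 of Theorem 4.3 hold with $\gamma$ in place of $\rho$. Every minimizer of the error rate in this class satisfies the hypothesis with $\epsilon=0$.*

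Finally, none of the following three assumptions can simply be dropped.

**Proposition 4.7 (When routing need not specialize).** *Let $E$ divide $N$ and let $B\ge\log E$. In each case below, there are models with $I(k;r)=0$ and the stated loss.*

- *(a) If each task has its own $N$ subjects, the loss can be arbitrarily close to $0$.*
- *(b) If experts may memorize the table, with $P\ge NKb$ and $mb\ge\log N$, the loss can be $0$.*
- *(c) If each router score may be a rank-two bilinear function of subject and template features, the loss can be arbitrarily close to $L^*$.*

Part (a) is consistent with the diffuse routing reported by Nandakumar et al. (2026), who sample entity pairs separately for each relation. Part (c) shows that limited expert capacity alone does not cause specialization. The linearity of the router is also needed.

## 5 Proofs of key results

Both proofs convert small sets of experts into mutual information using the following lemma, which is proved in Appendix A.1.

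**Lemma 5.1.** *Let $(k,r)$ be random, with the law of $r\in[E]$ within total variation distance $\delta$ of uniform. Suppose that for every integer $t\ge1$ there are sets $\mathcal C_t(k)$ of size at most $t$ with $\Pr[r\notin\mathcal C_t(k)]\le5\sqrt{\delta E/t}$. Then $I(k;r)\ge\min\{\log E,\log(1/\delta)\}-16$.*

### 5.1 Proof of Theorem 4.1

The second claim follows from the first, by Lemma 5.1 and the convexity of total variation. For the first, we will define $\mathcal C(k)$ by asking which experts task $k$ would occupy if its traffic were greatly increased.

**Reductions.** We may assume $t<E$. Write $m=n/E$, and define the overflow of subject $s$ by
$$D_s=\sum_e\big(|f_s^{-1}(e)|-m\big)^+ .$$
The average of $D_s$ is $\delta n$. We use only that it is at most $\delta n$, so the case $\delta=0$ follows from the case of small positive $\delta$. Assume $0<\delta\le1$, and set
$$\eta=m\sqrt{\delta Et},\qquad \bar m=m+\eta/E,\qquad \omega=\frac{1+\eta}{t+1}.$$

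Replacing every task by the same number of identical copies increases $m$ and leaves $\delta$ unchanged. Sets for the copies give sets for the original tasks, by keeping the best copy of each. We may therefore assume $\eta>t$, which gives $\omega<\eta/t\le\eta$.

Subtract a tiny positive multiple of $e$ from each coordinate $w_k(e)$. This makes $f_s(k)$ the unique maximizer for all $s$ and $k$. A further small perturbation preserves this and ensures that
$$\sum_{i=1}^l w_{k_i}(e_i)\ne\sum_{i=1}^l w_{k_{i+1}}(e_i) \tag{2}$$
for all $l\ge2$, all distinct tasks $k_1,\dots,k_l$ and all distinct experts $e_1,\dots,e_l$. Indices are taken modulo $l$.

**Priced matrices.** Call a nonnegative matrix $\Pi$ on $[n]\times[E]$ *priced* if there is $a\in\mathbb R^E$ such that $\Pi(k,e)>0$ only when $e$ maximizes $a+w_k$. For priced $\Pi$ and $\Pi'$, let $\Gamma(\Pi,\Pi')$ be the directed bipartite graph with an arc $k\to e$ when $\Pi(k,e)>0$ and an arc $e\to k$ when $\Pi'(k,e)>0$.

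This graph has no simple directed cycle of length at least four. Suppose that $k_1\to e_1\to k_2\to\dots\to e_l\to k_1$ were one. Summing the inequalities $(a+w_{k_i})_{e_i}\ge(a+w_{k_i})_{e_{i-1}}$ for $\Pi$ cancels $a$, and shows that the left side of (2) is at least the right side. The same argument for $\Pi'$ gives the reverse inequality, contradicting (2).

We view $\Pi-\Pi'$ as a flow on this graph. It carries $(\Pi-\Pi')^+(k,e)$ on $k\to e$, and $(\Pi'-\Pi)^+(k,e)$ on $e\to k$. It has no cycles of length two either. Hence it decomposes into simple paths from vertices of positive net outflow to vertices of negative net outflow.

**Construction of the sets.** For each task $k$, let $\Pi^k$ maximize $\sum_{j,e}\Pi(j,e)w_j(e)$ over nonnegative matrices in which row $k$ sums to $1+\eta$, all other rows sum to $1$, and every column sums to $\bar m$. This is feasible because $E\bar m=n+\eta$. By linear programming duality, $\Pi^k$ is priced.

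Let $\mathcal C(k)$ consist of the $t$ experts with the largest entries in row $k$ of $\Pi^k$. Then
$$e\notin\mathcal C(k)\quad\Longrightarrow\quad\Pi^k(k,e)\le\omega<\eta. \tag{3}$$

**An asymmetry between tasks.** We claim that, for distinct tasks $j$ and $k$,
$$e\notin\mathcal C(k)\quad\Longrightarrow\quad \Pi^k(j,e)=0\ \text{ or }\ \Pi^j(k,e)=0. \tag{4}$$

Suppose that both entries are positive. Then $\Gamma(\Pi^k,\Pi^j)$ contains the arcs $j\to e\to k$. The flow $\Pi^k-\Pi^j$ decomposes into simple paths from $k$ to $j$, of total value $\eta$.

A path avoiding $e$ would form a simple cycle of length at least four together with $j\to e\to k$. So every path visits $e$. Its part from $k$ to $e$ forms a simple cycle with $e\to k$, and must therefore be a single arc. All of the flow thus uses the arc $k\to e$. This gives $\Pi^k(k,e)\ge\eta$, contradicting (3).

**Removing the overflow.** Fix a subject $s$, and write $f=f_s$ and $D=D_s$. Let $\bar\Pi$ maximize $\sum_{k,e}\Pi(k,e)(a_s+w_k)_e$ over nonnegative matrices with row sums $1$ and column sums at most $\bar m$.

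By duality, there is a vector $p\ge0$ such that row $k$ of $\bar\Pi$ is supported on the maximizers of $a_s-p+w_k$, and every column in $U=\{e:p_e>0\}$ sums to exactly $\bar m$. In particular, $\bar\Pi$ is priced. If $f(k)\notin U$, then $f(k)$ is still the unique maximizer, so $\bar\Pi(k,f(k))=1$.

The columns in $U$ therefore receive mass only from $f^{-1}(U)$, and
$$\bar m|U|\le|f^{-1}(U)|\le m|U|+D.$$
It follows that $|U|\le DE/\eta$, and so
$$|f^{-1}(U)|\le Dn/\eta+D. \tag{5}$$

**Counting the remaining exceptions.** Fix $e\notin U$, and let $F=\{k:f(k)=e,\ e\notin\mathcal C(k)\}$. We show that $|F|\le2\omega$.

Take $k\in F$, and obtain $\Pi'$ from $\bar\Pi$ by adding $\eta$ to the entry $(k,e)$. The support is unchanged, so $\Pi'$ is priced. It has the same row sums as $\Pi^k$, and each of its columns other than $e$ sums to at most $\bar m$. So $e$ is the only possible vertex of positive net outflow for $\Pi^k-\Pi'$. All paths in the decomposition start at $e$, and hence no flow enters $e$. This means that
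$$\Pi^k(j,e)\le\bar\Pi(j,e)\qquad\text{for all }j\ne k.$$

Let $\nu_k$ be the number of $j\in F\setminus\{k\}$ with $\Pi^k(j,e)=0$. Since $\bar\Pi(j,e)=1$ for all $j\in F$, summing column $e$ and using (3) gives
$$\bar m=\Pi^k(k,e)+\sum_{j\ne k}\Pi^k(j,e)\le\omega+(\bar m-1-\nu_k).$$
Thus $\nu_k\le\omega-1$. On the other hand, (4) gives $\sum_{k\in F}\nu_k\ge\binom{|F|}2$. Hence $|F|\le2\omega$.

**Probability bound.** By (5) and the last step, at most $D_sn/\eta+D_s+2E\eta/t$ tasks satisfy $f_s(k)\notin\mathcal C(k)$. Dividing by $n$ and averaging over $s$,
$$\Pr[f_s(k)\notin\mathcal C(k)]\le\frac{\delta n}\eta+\delta+\frac{2\eta}{mt}=3\sqrt{\delta E/t}+\delta\le4\sqrt{\delta E/t}.\qquad\blacksquare$$

### 5.2 Proof of Theorem 4.3

Draw one template $\tau_k$ from each $T(k)$, and independently draw a second family $(\tau'_k)$. For a uniform subject $S$, put $f(k)=r(S,\tau_k)$ and $f'(k)=r(S,\tau'_k)$. Define
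$$D=\sum_e\big(|f^{-1}(e)\cap[n]|-m\big)^+,\qquad J=\{k\le n:f(k)\ne f'(k)\}.$$
So $D$ measures overflow, and $J$ records disagreement between paraphrases. Let $\phi=(D+|J|)/n\le2$, and let $\delta(\mathcal M)$ be the average of $\phi$ over $S$ and the templates.

Extend the frequencies by $\mu(x)=\mu_1x^{-\alpha}$, and set
$$\bar\mu=\mu(n+\tfrac12),\qquad \kappa=\mu_n/\bar\mu\in[1,2^\alpha],\qquad c_1=4+12/\alpha.$$

**Lemma 5.2.** *With probability at least $1-2^{-N}$, every model satisfies*
$$\delta(\mathcal M)^2\le c_1\big(\kappa\,\epsilon(\mathcal M)+3\rho\big).$$

*Proof.* Suppose that the tables admitting a violating model form more than a $2^{-N}$ fraction of all tables. Choose one violating model for each of them, and let $X$ be uniform on these tables. Then $H(X)\ge NKb-N$. We show that the inequality holds on average over this $X$, which is a contradiction.

**The shared information.** Let $Y=(X_{S,k})_{k\in[K]}$, $Z_e=z_e(S)$ and $\Xi=(S,\theta,z_0(S))$. Writing $X_s$ for row $s$ of the table, subadditivity gives
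$$H(Y\mid\Xi)=\frac1N\sum_sH(X_s\mid\theta,z_0(s))\ge\frac{H(X)-P-NB}N\ge Kb-\rho nb.$$

Condition on a value of $\Xi$, and write $H_\Xi$ for entropies under the conditional law. This value fixes the routing of every template. For $A\subseteq[K]$, define
$$d_A=|A|-\frac{H_\Xi(Y_A)}b\ge0,\qquad d=\frac{d_{[K]}}n,\qquad g_{k,e}=1-\frac{H_\Xi(Y_k\mid Z_e)}b\in[0,1].$$
The bound above says that $\mathbb E\,d\le\rho$. The number $g_{k,e}$ is the fraction of fact $k$ available to expert $e$.

**Capacity of the experts.** Since $\sum_{k\in A}H_\Xi(Y_k\mid Z_e)\ge H_\Xi(Y_A)-mb$, we have
$$\sum_{k\in A}g_{k,e}\le\min\{|A|,m\}+d_A.$$

Shearer's lemma (Chung et al., 1986) states that $\sum_AH(Y_A)\ge iH(Y)$ for any family of sets covering each index exactly $i$ times. Suppose that each task lies in at most $i$ of the sets $A_1,\dots,A_E$. Padding this family with singletons gives $\sum_ed_{A_e}\le ind$. Hence
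$$\sum_e\sum_{k\in A_e}g_{k,e}\le\sum_e\min\{|A_e|,m\}+ind. \tag{6}$$

Put $g_k=g_{k,f(k)}$, and define the missing head knowledge and the unused capacity by
$$\ell=\frac1n\sum_{k\le n}(1-g_k),\qquad y=1+d-\frac1n\sum_{k\le K}g_k.$$
Define $g'_k,\ell',y'$ in the same way from $f'$. Write $\tilde g_k,\tilde\ell,\tilde y$ for the averages of the primed and unprimed versions. We apply (6) three times.

- The sets $A_e=f^{-1}(e)$ give $y\ge0$.
- The sets $A_e=f^{-1}(e)\cap[n]$ give $n(1-\ell)\le n-D+nd$. So $D/n\le\ell+d$.
- The sets $A_e=f^{-1}(e)\cup f'^{-1}(e)$ give $\sum_k\tilde g_k+\sum_{k\in J}\tilde g_k\le n+2nd$, because a task split between two experts is counted twice. So $\frac1n\sum_{k\in J}\tilde g_k\le\tilde y+d$, and therefore $|J|/n\le\tilde\ell+\tilde y+d$.

Together these show that $\phi\le(\ell+\tilde\ell)+(\tilde y+2d)$. Multiply by $\phi$, and use $\phi\le2$ and $\phi(\ell+\tilde\ell)\le\frac12\phi^2+\frac12(\ell+\tilde\ell)^2$. This yields
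$$\phi^2\le(\ell+\tilde\ell)^2+4\tilde y+8d.$$
The primed and unprimed variables have the same law, so
$$\mathbb E\phi^2\le4\,\mathbb E\ell^2+4\,\mathbb Ey+8\rho. \tag{7}$$

**The cost in cross-entropy.** Given $\Xi$ and $\tau_k$, the prediction for task $k$ is a function of $Z_{f(k)}$. Its expected loss is therefore at least $b(1-g_k)$. It follows that $\mathbb E\,\epsilon(\mathcal M)\ge\mathbb ER/(n\mu_n)$, where
$$R=\sum_{k\le n}\mu_k(1-g_k)-\sum_{k>n}\mu_kg_k.$$

For $k>n$ we have $\mu_k\le\bar\mu$. For $k\le n$, convexity gives
$$\mu_k\ge\bar\mu+\alpha\bar\mu\,\frac{n+\frac12-k}{n+\frac12}.$$
Moreover, $\sum_{k\le n}(n+\frac12-k)(1-g_k)\ge(n\ell)^2/2$. To see this, let $\psi$ equal $1-g_k$ on $[n-k,n-k+1)$. The sum is $\int_0^nx\psi(x)\,dx$, where $0\le\psi\le1$ and $\int\psi=n\ell$. Among such functions, the indicator of $[0,n\ell]$ minimizes the integral.

Combining these estimates and using $2n+1\le3n$,
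$$\frac R{n\bar\mu}\ge y-d+\frac\alpha3\ell^2,\qquad\text{so}\qquad \mathbb Ey+\frac\alpha3\mathbb E\ell^2\le\kappa\,\mathbb E\,\epsilon(\mathcal M)+\rho.$$
By Jensen's inequality and (7),
$$\mathbb E\,\delta(\mathcal M)^2\le\mathbb E\phi^2\le c_1\big(\kappa\,\mathbb E\,\epsilon(\mathcal M)+3\rho\big).$$
This is the required contradiction. $\square$

**From balance to specialization.** Take a table for which the conclusion of Lemma 5.2 holds. Since $\delta(\mathcal M)^2\ge0$ and $\kappa\ge1$, every model has $\epsilon(\mathcal M)\ge-3\rho$. If $\epsilon(\mathcal M)\le\epsilon$, then
$$\delta:=\delta(\mathcal M)\le\sqrt{c_1(2^\alpha\epsilon+3\rho)}.$$

Given $S$ and $(\tau_k)$, the law of $f(k)$ for uniform $k\in[n]$ is at distance $D/n$ from uniform. By convexity, the law of $r$ is within $\delta$ of uniform. This proves part 1.

Next, fix a family $(\tau_k)$ for which the conditional average of $\phi$ is at most $\delta$. Apply Theorem 4.1 with $w_k=w_{\tau_k}$ and $a_s=a(z_0(s))$. It gives sets $\mathcal C(k)$ that miss $f(k)$ with probability at most $4\sqrt{\delta E/t}$.

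The task and expert of a head query have the law of $(k,f'(k))$, and $f'(k)\ne f(k)$ with probability at most $\min\{\delta,1\}$. For $t<E$, we conclude that
$$\Pr[r\notin\mathcal C(k)]\le5\sqrt{\delta E/t}.$$
For $t\ge E$ the bound is trivial. This proves part 2, and Lemma 5.1 gives part 3. $\blacksquare$

## 6 Conclusion

In a discrete model of factual language, task routing follows from the prediction loss. When subjects are shared and experts read facts from their embeddings, low cross-entropy requires each subject's queries to be balanced across experts. A linear router can achieve this only by following the task. Above the finite-size term, each fourfold reduction in excess loss forces one further bit of specialization, up to an additive constant, until $\log E$ is reached. The results also suggest two experiments: varying the overlap of subjects between relations, and computing the load-balancing loss on batches grouped by subject.

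## 7 Limitations

### 7.1 Architecture

We treat one top-1 MoE layer whose input is a sum of a subject vector and a template vector. General attention need not have this form, and Proposition 4.7(c) shows that some restriction is necessary. We prove nothing about routing to several experts or about stacked MoE layers. Theorem 4.6 needs a very large vocabulary and number of subjects, and excludes a direct path from the subject embedding to the logits.

### 7.2 Loss and training

We describe all models whose loss is close to $L^*$, but we do not prove that gradient descent reaches one. The loss concerns only the object token, and specialization is averaged uniformly over head tasks. The constants are not optimized, so the bounds give rates rather than numerical predictions for current models. We report no experiments.

## A Appendix: Proofs

### A.1 Proof of Lemma 5.1

Let $t_0=\lfloor25\delta E\rfloor+1\le26\max\{1,\delta E\}$. Then
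$$\log(E/t_0)\ge\min\{\log E,\log(1/\delta)\}-5.$$
It suffices to show that $I(k;r)\ge\log(E/t_0)-11$, and we may assume $t_0<E$.

Let $i^*$ be the least $i\ge0$ with $r\in\mathcal C_{4^it_0}(k)$. Then $\Pr[i^*>i]\le2^{-i}$, so $\mathbb Ei^*\le2$. Let $\pi$ be the law of $r$, and define
$$q(e\mid k)=\frac{\pi(e)}2+\sum_{i\ge0}2^{-i-2}\,\frac{\mathbf 1[e\in\mathcal C_{4^it_0}(k)]}{4^it_0}.$$
Since $\sum_eq(e\mid k)\le1$, Gibbs' inequality gives $I(k;r)\ge\mathbb E\log\big(q(r\mid k)/\pi(r)\big)$.

The logarithm is always at least $-1$. When $\pi(r)\le2/E$, it is at least $\log(E/t_0)-3i^*-3$. The experts with $\pi(e)>2/E$ have total probability at most $2\delta$, because each satisfies $\pi(e)\le2(\pi(e)-1/E)$. Therefore
$$I(k;r)\ge(1-2\delta)\log(E/t_0)-9.$$
Finally, $2\delta\log(E/t_0)\le2\delta\log(1/\delta)\le2$. $\blacksquare$

### A.2 Proof of Proposition 4.2

**Construction of the representation.** In all our constructions, $v(\tau)$ contains the one-hot vector of its task, in coordinates separate from $u(s)$. Any function of the task can then be added to a router score, a preactivation or a logit. For instance, if the templates have equal length and each contains one word specific to its task, a single uniform attention head produces this representation.

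**Construction of the output layer.** Given values $h_0,\dots,h_m$, assign object $o$ the logit
$$\lambda\Big(o\sum_{i=1}^mh_i-\frac{o^2}2h_0\Big). \tag{8}$$
If $h_0=1$ and $\sum_{i\ge1}h_i$ equals the answer, then the answer has the unique largest logit, and the loss tends to $0$ as $\lambda\to\infty$. If all the $h_i$ vanish, the loss is $b$.

**Construction of the router and experts.** Let $u(s)$ store $X_{s,1},\dots,X_{s,n}$. Route task $k$ to expert $\min\{\lceil k/m\rceil,E\}$. Neuron $i$ of expert $e$ computes
$$h_i=\mathrm{ReLU}\big(X_{s,(e-1)m+i}-V\,\mathbf 1[k\ne(e-1)m+i]\big).$$
The output layer reads $h_0=\mathbf 1[k\le n]$ from the residual stream. All head tasks are answered correctly, and the loss tends to $L^*$ uniformly in the table. We have $Gu(s)=0$ and $W_Uu(s)=0$, and the coordinates of $W_eu(s)$ are $b$-bit integers. $\blacksquare$

### A.3 Proof of Theorem 4.5

**Construction of the router.** Arrange the tasks in the order
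$$n,\ n-1,\ \dots,\ 1,\ n+1,\ n+2,\ \dots,\ K.$$
Write the position of task $k$ as $(\beta-1)m+i(k)$, with $i(k)\in[m]$. Fix an integer $1\le j\le1+E/2$, and let the shared message be $\sigma=s\bmod j\in\{0,\dots,j-1\}$.

Give expert $e$ the score $e(\beta-\sigma)-e^2/2$, which is a sum of a subject term and a task term. The router selects the element of $[E]$ nearest to $\beta-\sigma$. Call a query *served* if $\beta-\sigma\in[E]$.

**Construction of the experts.** Let coordinate $i$ of $z_e(s)$ be the object of $s$ for the task at position $(e+\sigma-1)m+i$. This position is at most $3n/2\le K$.

Put $\xi_1=\beta-\sigma-1$, $\xi_E=E-\beta+\sigma$, and $\xi_e=0$ for the other experts. At the selected expert, $\xi_e=0$ if the query is served, and $\xi_e\le-1$ otherwise. Use the logits (8) with the $m+1$ neurons
$$h_0=\mathrm{ReLU}(1+\xi_e),\qquad h_i=\mathrm{ReLU}\big(z_e(s)_i+V\xi_e-V\,\mathbf 1[i\ne i(k)]\big).$$
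As $\lambda\to\infty$, the loss on served queries tends to $0$. The loss on all other queries is $b$.

**Loss bound.** A subject with shift $\sigma$ gives up the $\sigma m\le n/2$ rarest head tasks and gains the $\sigma m$ most frequent remaining tasks. For $x\ge n/2$ we have $|\mu'(x)|\le\alpha2^{\alpha+1}\mu_n/n$. The subject's limiting normalized excess is therefore
$$\frac1{n\mu_n}\sum_{i=1}^{\sigma m}(\mu_{n+1-i}-\mu_{n+i})\le\alpha2^{\alpha+1}(\sigma/E)^2.$$
Let $c_2=\min\{\frac12,(\alpha2^{\alpha+2})^{-1/2}\}$ and $j=1+\lfloor c_2E\sqrt\epsilon\rfloor$. The bound is then at most $\epsilon/2$, so $\epsilon(\mathcal M)\le\epsilon$ for large $\lambda$.

**Information bound.** Since $N\ge E\ge j$, each shift has probability at most $2/j$. A head task reaches a given expert $e\ne1$ for at most one shift. Let $q(e)=\frac12\mathbf 1[e=1]+\frac1{2E}$. Then $\Pr[r=e\mid k]\le(4E/j)\,q(e)$ for every $e$ and $k$.

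Mutual information is at most the average relative entropy between the law of $r$ given $k$ and $q$. Hence $I(k;r)\le\log(4E/j)$. The claim follows from $j\ge\max\{1,c_2E\sqrt\epsilon\}$. $\blacksquare$

### A.4 Proof of Theorem 4.6

We convert every real-weight model into a model in one fixed architecture, with the same routing. Let $Q$ be the total number of templates. We use Theorem 3.6 of Montúfar et al. (2022): a map $\mathbb R^m\to\mathbb R^Q$, each of whose coordinates is a maximum of $V$ affine functions, has at most $\sum_{i=0}^m\binom Qi(V-1)^i$ linear regions. This number is at most $2^QV^m$.

**Counting answer lists.** The *answer list* of expert $e$ for subject $s$ records the top object for each of the $Q$ templates when expert $e$ is applied. Since $W_Uu(s)=0$, it depends on $s$ only through $W_eu(s)\in\mathbb R^m$.

Each coordinate of this vector has at most $Q$ ReLU thresholds. These cut $\mathbb R^m$ into at most $(Q+1)^m$ boxes, on each of which all logits are affine. Subtracting a tiny positive multiple of $o$ from logit $o$ makes the maxima strict for all subjects, without changing their lists. Within a box, distinct lists then lie in distinct linear regions of the map formed by the $Q$ maxima.

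So each expert has at most $2^{B'}V^m$ lists, where $B'=Q+m\lceil\log(Q+1)\rceil$.

**Construction of the finite model.** Store $mb$ bits of the index of the list in $z_e(s)$, and the remaining $B'$ bits in $z_0(s)$. Also store the routing pattern $(r(s,\tau))_\tau\in[E]^Q$ in $z_0(s)$. Then $B$ is independent of $V$ and $N$.

Let $\theta$ record each expert's collection of lists, together with the set of routing patterns that occur. For every set of patterns that can be realized by additive scores, fix one realization in advance. The number of possible $\theta$ is then finite, and is independent of $N$ and of the original dimension.

Predict with an equal mixture of the listed answer and the uniform distribution. The cross-entropy is at most $1+b\cdot(\text{error rate})$, so the normalized excess is at most $\epsilon+1/\Lambda$.

Taking first $V$ and then $N$ large gives $\rho+1/\Lambda\le\gamma$, and Theorem 4.3 applies. The model of Appendix A.2 belongs to the class and has error rate at most $\sum_{k>n}\mu_k$, which proves the claim about minimizers. $\blacksquare$

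### A.5 Proof of Proposition 4.7

Let $\sigma=s\bmod E$, and identify the experts with residues modulo $E$.

(a) Route subject $s$ to expert $\sigma$. Its embedding stores its only object. One neuron reads this object, and we use (8) with $h_0=1$.

(b) Route subject $s$ to expert $\sigma$. Let $z_e(s)$ encode $s$, and let $\theta$ contain the whole table.

(c) Let $\beta=\lceil k/m\rceil$, and give expert $e$ the score $\cos(2\pi(\beta-\sigma-e)/E)$. By the angle subtraction formula, this is an inner product of two task features with two subject features. The router selects $e\equiv\beta-\sigma$. Let $z_e(s)$ hold the objects of the $m$ head tasks with $\beta\equiv e+\sigma$. Use (8) with $h_0=\mathbf 1[k\le n]$ and
$$h_i=\mathrm{ReLU}\big(z_e(s)_i-V\,\mathbf 1[k>n\text{ or }k\not\equiv i\ (\mathrm{mod}\ m)]\big).$$
The loss tends to $L^*$.

In all three cases, the selected expert is uniform given the task, so $I(k;r)=0$. $\blacksquare$
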